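# An Exactly Optimal Algorithm for Finding a Good Arm among Dependent Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner faces $K$ arms of two known types and must find a good one with as few observations as possible. For independent types, Chandrasekaran and Karp (2014) proved that sampling the most likely good arm is exactly optimal, and asked for an optimal strategy under dependence. We study this rule, follow-the-leader (FTL), for every exchangeable prior under which a good arm exists. First, with Brownian observations and exactly $m$ good arms, we prove that FTL is optimal for all $K$, $m$ and risks $\delta$, and give the optimal sample complexity in closed form. To our knowledge, only the case $m=1$ was known. Second, when the number of good arms is random, we bound the suboptimality of FTL by an explicit multiple of $\delta$, and show that it is zero for $K\ge3$ and small $\delta$. Finally, for coins with biases $(1\pm\gamma)/2$, FTL is within $1/\gamma+o(1)$ flips of the optimum as $\delta\to0$, and is exactly optimal at every fixed budget.

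## 1 Introduction

In pure exploration, an agent samples the arms of a bandit in order to answer a question about them. Most guarantees in this field hold up to a constant factor, or to first order as the risk vanishes. Exactly optimal algorithms are rare, since they solve a control problem whose dimension grows with the number of arms.

One exception is the search for a good arm when each arm is either good or bad. For independent types, the posterior of an arm depends only on its own observations, and index theory applies (Chandrasekaran and Karp, 2014). Independence fails as soon as the learner knows how many arms are good, knows that one exists, or is unsure of their proportion. Every observation then moves every posterior, and an arm can be certified by sampling other arms. Chandrasekaran and Karp (2014, Section 6) leave the dependent case as an open problem. We address it for priors that treat the arms symmetrically, with correlations of either sign.

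### 1.1 Problem Statement

There are $K\ge2$ arms and a hidden set $S\subseteq[K]$ of good arms, drawn with known probability $w_S$. We assume that the prior is *exchangeable*, meaning that $w_S$ depends only on $|S|$, and that $w_\emptyset=0$ and $w_{[K]}<1$. Let
$$m:=\min\{|S|:w_S>0\},\qquad \rho:=m/K,\qquad \pi_0:=\mathbb E|S|/K\in[\rho,1).$$

Observing arm $i$ for a duration $u$ reveals the path of $Y_i(u)=\Delta\,\mathbb 1(i\in S)\,u+W_i(u)$. The gap $\Delta>0$ is known, and the $W_i$ are independent Brownian motions. The log-likelihood ratio of arm $i$ is $\xi_i(u):=\Delta Y_i(u)-\Delta^2u/2$. We rescale time so that $\Delta^2=2$. For a general gap, all durations are multiplied by $2/\Delta^2$.

*Identification algorithm.* A sampling rule is a non-anticipating, possibly randomized choice of continuous nondecreasing clocks $T_i\ge0$ with $\sum_iT_i(t)=t$ (Mandelbaum, 1987). Let $X_i(t):=\xi_i(T_i(t))$, let $\mathcal F_t$ be the history, and let $\mathbb Q$ be the law under which no arm is good. We use two standard facts.

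- Under $\mathbb Q$, $X_i=\sqrt2M_i-T_i$ for continuous martingales with $\langle M_i,M_j\rangle=\mathbb 1(i=j)T_i$.
- Given $S$, the law of the history has density $\exp(\sum_{i\in S}X_i(t))$ with respect to $\mathbb Q$.

An algorithm also has a stopping time $\tau$ and a recommendation $\hat a$. It is *$\delta$-correct* if $\tau<\infty$ almost surely and $\mathbb P(\hat a\notin S)\le\delta$, where $\mathbb P$ and $\mathbb E$ average over the prior. The criterion of Chandrasekaran and Karp is to minimize $\mathbb E[\tau_\delta]$ over sampling rules, where
$$\tau_\delta:=\inf\{t:\max_i\mathbb P(i\in S\mid\mathcal F_t)\ge1-\delta\}.$$
If $\tau_\delta$ is almost surely finite, recommending the most likely good arm at $\tau_\delta$ is $\delta$-correct.

*Notation.* For $p,r\in(0,1)$, let $\operatorname{logit}p:=\log\frac p{1-p}$ and
$$\varphi(p):=(2p-1)\operatorname{logit}p,\qquad \Psi_r(p):=\varphi(p)+(1-p)\varphi'(r),\qquad h(p):=-\Psi_p(p)=\frac1p-2-\operatorname{logit}p .$$
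We have $\varphi'(p)=2\operatorname{logit}p+\frac1{1-p}-\frac1p$ and $\varphi''(p)=(p(1-p))^{-2}$. Hence $\Psi_r$ is convex and increasing on $[r,1)$. The function $h$ is decreasing.

### 1.2 Contributions

First, we prove a lower bound for all $\delta$-correct algorithms and an upper bound for FTL, which differ by $\delta(\varphi'(\pi_0)-\varphi'(\rho))$ (Theorem 1). Second, these bounds coincide when the number of good arms is known, giving the exact Bayesian and minimax sample complexities (Theorem 2). Third, for $K\ge3$, FTL exactly minimizes $\mathbb E[\tau_\delta]$ under every prior above once $\delta$ is small (Theorem 3). Finally, we give counterparts for coins (Theorems 4 and 5).

| Prior | Observations | Guarantee for FTL | Reference |
|---|---|---|---|
| independent | coins | optimal, all $\delta$ | Chandrasekaran and Karp (2014) |
| one good arm | Brownian | optimal | arXiv:2612.45534 |
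| $m$ good arms | Brownian | optimal, all $\delta$ | Theorem 2 |
| exchangeable | Brownian | within $O(\delta)$; optimal for $K\ge3$, $\delta\le\delta_0$ | Theorems 1, 3 |
| exchangeable | symmetric coins | within $1/\gamma+o(1)$ flips | Theorem 4 |
| exchangeable | symmetric coins | optimal at every budget | Theorem 5 |

*Table 1: Optimality guarantees for finding one good arm.*

### 1.3 Related Works

For independent arms, exact solutions are also given by Lai et al. (2011) and, with Brownian observations, by Bayraktar and Kravitz (2014). Mannor and Tsitsiklis (2004), Jamieson et al. (2016) and Katz-Samuels and Jamieson (2020) study related problems up to constant or logarithmic factors. The theory of active hypothesis testing allows dependent hypotheses, with guarantees that are asymptotic in $\delta$ (Chernoff, 1959; Lalley and Lorden, 1986; Cohen and Zhao, 2015).

The closest works concern a single good arm. This is the scanning problem of Posner and Rumsey (1966) and Zigangirov (1966), who computed the cost of FTL and claimed its optimality. Ernst et al. (2020) showed that FTL can be suboptimal for non-uniform priors, and left the uniform case open. The preprint arXiv:2612.45534 answers it positively with a convexity argument, so the case $m=1$ of Theorem 2 is not new. For $2\le m\le K-2$, the attainable posteriors no longer form a convex set, and our proof does not rely on convexity in the posterior over $S$. With a single good arm, the fixed-budget problem is treated by Castañón (1995) and in arXiv:2612.07553, and reward maximization by Feldman (1962) and Rodman (1978).

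Our potential is an integral over levels, in the spirit of Whittle's (1980) formula for independent arms. Our discrete proofs exchange the order of two observations, an idea that goes back to Feldman (1962).

## 2 Follow-the-Leader Sampling Rule

*Notation.* For $x\in\mathbb R^K$, define
$$Z(x):=\sum_Sw_Se^{\sum_{j\in S}x_j}=G_i(x)+B_i(x),$$
where $G_i$ collects the sets containing $i$ and $B_i$ the others. Then $\mathbb P$ has density $Z(X(t))$ with respect to $\mathbb Q$ on $\mathcal F_t$, and $Z(0)=1$. The posterior probability that $i$ is good is $\pi_i(X(t))$, with $\pi_i:=G_i/Z$. Let $\pi:=\max_{i\in[K]}\pi_i$.

A *leader* of $x$ is an index maximizing $x_i$. We write $x_{-i}$ for $x$ without coordinate $i$, and $\ell(x)$ for $x$ without one leader. For $s\in\mathbb R$, let $x\wedge s:=(\min(x_i,s))_i$.

*Sampling rule.* FTL observes a leader of $X(t)$. In continuous time, it runs through the excursions of the processes $\xi_i$ above their running minima, in decreasing order of their starting levels (Mandelbaum, 1987). Almost surely, no two excursions start at the same level. The rule is symmetric in the arms and satisfies:

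- **(F1)** $T_i$ increases only when $i$ is a leader.
- **(F2)** At all times, $\ell(X(t))=s\mathbf 1$ for some $s\le0$.

Property (F2) holds because unobserved indices are frozen, so the level at which the rule switches arms can only decrease. Jourdan et al. (2026) use the same monotonicity for a greedy index with unknown means.

*Stopping and recommendation rules.* FTL stops at $\tau_\delta$ and recommends a leader, which is a most likely good arm (Lemma 6). Only the stopping rule depends on the prior and on $\delta$.

## 3 Non-asymptotic Guarantees on the Expected Sample Complexity

Let $f(t):=\mathbb E[t^{|S|}]$, and define the complexity of the prior by
$$H(w):=\int_0^1h\Big(\frac{tf'(t)}{Kf(t)}\Big)f'(t)\,dt .$$

**Theorem 1.** *Let $\delta\in(0,1-\pi_0)$. Every $\delta$-correct algorithm satisfies*
$$\mathbb E[\tau]\ge H(w)+\varphi(1-\delta)+\delta\varphi'(\rho),$$
*and FTL satisfies*
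$$\mathbb E[\tau_\delta]\le H(w)+\varphi(1-\delta)+\delta\varphi'(\pi_0).$$

If $\pi_0\le1/2$, the bounds differ by at most $\delta(K+2\log K)$. For every prior, the optimal sample complexity is $\log(1/\delta)+H(w)+o(1)$ as $\delta\to0$. A discrete-time algorithm with Gaussian rewards can be run in continuous time, so the lower bound also applies to it.

*Proof sketch.* From a state $x$, lower the leading coordinates along the path $s\mapsto x\wedge s$, and integrate $h(\pi)$ against $dZ$. After division by $Z(x)$, this potential decreases in expectation at unit rate when a leader is observed, and no faster otherwise. Two monotonicity properties along the path then bound it by a function of $\pi(x)$ alone. The full proof is in Appendices B and C.

### 3.1 Exact Optimality with a Known Number of Good Arms

**Theorem 2.** *Let $1\le m<K$, $\rho=m/K$, $\delta\in(0,1-\rho)$, and*
$$T^\star(\rho,\delta):=(1-2\delta)\log\frac{(1-\delta)(1-\rho)}{\delta\rho}+\frac{(1-2\rho)(1-\rho-\delta)}{\rho(1-\rho)} .$$

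*(a) If $S$ is uniform among the sets of size $m$, the minimum of $\mathbb E[\tau]$ over $\delta$-correct algorithms is $T^\star(\rho,\delta)$. FTL attains it.*

*(b) Among algorithms that err with probability at most $\delta$ on every $S$ with $m\le|S|<K$, the smallest worst-case expected duration is $T^\star(\rho,\delta)$. The same algorithm attains it.*

*Comparison with independent arms.* The value depends on $(m,K)$ only through $m/K$. It equals $\varphi(1-\delta)-\varphi(\rho)-(1-\delta-\rho)\varphi'(\rho)$, the mean time for the posterior of one arm, reflected at $\rho$, to reach $1-\delta$. This is also the cost of searching an infinite supply of independent arms, each good with probability $\rho$. Knowing the exact composition of a finite population therefore saves nothing.

## 4 Exact Optimality for Every Exchangeable Prior

When $|S|$ is random, the other arms are informative about the number of good arms, and hence about the cost of resuming the search if the leader fails. At small risk, this information is never worth collecting.

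**Theorem 3.** *Let $K\ge3$. There is $\delta_0>0$, depending only on $K$ and $\pi_0$, such that FTL minimizes $\mathbb E[\tau_\delta]$ over all sampling rules for every $\delta\le\delta_0$.*

The proof, in Appendix D, adds a correction of size $O(\delta)$ to the potential.

## 5 Guarantees for Coins

Here time is discrete. Good coins show heads with probability $(1+\gamma)/2$ and bad coins with probability $(1-\gamma)/2$, where $\gamma\in(0,1)$. Let $\lambda:=\log\frac{1+\gamma}{1-\gamma}$, so that $X_i$ is $\lambda$ times the number of heads minus tails of coin $i$. FTL flips any leader. Define $\rho^-$ and $\pi^+$ by
$$\operatorname{logit}\rho^-=\operatorname{logit}\rho-\lambda,\qquad\operatorname{logit}\pi^+=\operatorname{logit}\pi_0+2\lambda .$$

**Theorem 4.** *Let $0<\delta\le\min(1/2,1-\pi^+)$, and let $\mathrm{OPT}$ be the infimum of $\mathbb E[\tau]$ over $\delta$-correct algorithms. FTL satisfies*
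$$\mathbb E[\tau_\delta]\le\mathrm{OPT}+\frac1\gamma+\frac{\delta}{\gamma\lambda}\Big(2\log\frac1\delta+\varphi'(\pi^+)_+-\varphi'(\rho^-)\Big).$$

The term $1/\gamma$ comes from overshooting the threshold. It does not depend on $K$ or on the prior.

**Theorem 5.** *For every $n\ge0$, following the leader for $n$ flips and recommending a leader maximizes $\mathbb P(\hat a\in S)$ among all algorithms using $n$ flips.*

Since FTL flips the coin it would recommend, it also maximizes the expected number of heads at every horizon.

## 6 Perspectives

In the Brownian model, our results answer the question of Chandrasekaran and Karp at every risk when the number of good arms is known, and at small risk for exchangeable priors on $K\ge3$ arms. We do not know whether Theorem 3 holds for all $\delta<1-\pi_0$. Some restriction on the prior is necessary (Ernst et al., 2020). For coins at fixed confidence, we prove only an additive guarantee, and only for symmetric biases. Priors that allow $S=\emptyset$ require a second stopping condition and are not covered.

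## Appendix A. Outline

Appendix B constructs the potential. Appendix C proves Theorems 1 and 2, Appendix D proves Theorem 3, and Appendix E proves Theorems 4 and 5.

## Appendix B. The Level Integral

By exchangeability, $G_i(x)=e^{x_i}g(x_{-i})$ and $B_i(x)=b(x_{-i})$ for two positive symmetric functions $g,b$ on $\mathbb R^{K-1}$. Both are polynomials in the variables $e^{z_j}$, with nonnegative coefficients and degree at most one in each variable. Let $\mathcal L_j:=\partial_j^2-\partial_j$, where $\partial_j$ always acts on the coordinate of arm $j$. Then $\mathcal L_jg=\mathcal L_jb=0$.

**Lemma 6.**

1. *A leader of $x$ maximizes $\pi_i(x)$, and $\pi(x)\ge\rho$.*
2. *The function $B:=\min_iB_i=(1-\pi)Z$ is nondecreasing in each coordinate.*
3. *If $x\le0$, then $\frac1K\sum_i\pi_i(x)\le\pi_0$.*
4. *Changing one coordinate by $a$ changes each $\operatorname{logit}\pi_i$ by at most $|a|$.*

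*Proof.* (1) The difference $G_i-G_j$ is a nonnegative multiple of $e^{x_i}-e^{x_j}$. The sum $\sum_i\pi_i$ is the posterior mean of $|S|$, hence at least $m$.

(2) Each $B_i$ is nondecreasing.

(3) Couple uniform subsets of different sizes so that they are nested. This shows that $\mathbb E[e^{\sum_{j\in S}x_j}\mid|S|=k]$ is nonincreasing in $k$. Reweighting the law of $|S|$ by a nonincreasing function cannot increase its mean.

(4) Raising a coordinate by $a>0$ multiplies $G_i$ and $B_i$ by factors in $[1,e^a]$. ∎

For a bounded symmetric $C^2$ function $c$ on $\mathbb R^{K-1}$, define
$$V(x):=\int_{s\in\mathbb R}h(\pi(x\wedge s))\,dZ(x\wedge s),\qquad I_c(x):=\int_{s\in\mathbb R}c(\ell(x)\wedge s)\,dZ(x\wedge s),$$
and let $V_c:=V+I_c$ and $v_c:=V_c/Z$. The integrating measure has total mass $Z(x)$, because $w_\emptyset=0$. The integrals converge since $\pi(s\mathbf 1)\in[\rho,\pi_0]$ for $s\le0$. Substituting $t=e^s$ gives $V(0)=H(w)$.

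**Lemma 7.** *Let $\varepsilon_j:=\partial_j\log(b/g)$ and $d_j:=g(1-\varepsilon_j^2)+\mathcal L_j(gc)$. Then $|\varepsilon_j|\le1$. The function $V_c$ is $C^1$, each $\partial_j^2V_c$ is continuous, and*
$$\mathcal L_jV_c(x)+Z(x)=D_j(x):=\sum_{i:x_i>x_j}\int_{x_j}^{x_i}e^s\,d_j(x_{-i}\wedge s)\,ds .$$

*Proof.* Both $\partial_j\log b$ and $\partial_j\log g$ lie in $[0,1]$, so $|\varepsilon_j|\le1$. We have
$$dZ(x\wedge s)=\sum_{i:x_i>s}e^sg(x_{-i}\wedge s)\,ds, \tag{1}$$
and each $i$ in this sum is a leader of $x\wedge s$. Moreover, $G_ih(\pi_i)=B_i-G_i-G_i\log(G_i/B_i)$. Therefore
$$V_c(x)=\sum_i\int_{-\infty}^{x_i}\omega(s,x_{-i}\wedge s)\,ds,\qquad \omega(s,z):=b(z)-(1+s)e^sg(z)+e^s\alpha(z),$$
where $\alpha:=g\log(b/g)+gc$. Differentiating gives the continuous function
$$\partial_jV_c(x)=\omega(x_j,x_{-j}\wedge x_j)+\sum_{i:x_i>x_j}\int_{x_j}^{x_i}\partial_j\omega(s,x_{-i}\wedge s)\,ds. \tag{2}$$

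Differentiate again in $x_j$, at a point where $x_j$ differs from the other coordinates. For each $i$ with $x_i>x_j$, the first term produces $\partial_i\omega(x_j,x_{-j}\wedge x_j)$, and the lower limit of the $i$-th integral produces $-\partial_j\omega(x_j,x_{-i}\wedge x_j)$. These cancel, because $\omega$ is symmetric in $z$ and coordinates $i$ and $j$ of $x\wedge x_j$ are equal. Hence
$$\mathcal L_jV_c(x)=(\partial_s\omega-\omega)(x_j,x_{-j}\wedge x_j)+\sum_{i:x_i>x_j}\int_{x_j}^{x_i}e^s\,\mathcal L_j\alpha(x_{-i}\wedge s)\,ds .$$
The right-hand side is continuous in $x$, so the identity extends to ties.

Since $\partial_s\omega-\omega=-b-e^sg$, the first term equals $-Z(x\wedge x_j)$. Since $g$ and $b$ are affine in $e^{z_j}$, direct differentiation gives $\mathcal L_j(g\log(b/g))=-g\varepsilon_j^2$. Writing $Z(x)-Z(x\wedge x_j)$ with (1) concludes the proof. ∎

**Lemma 8.** *Suppose that $d_j\ge0$ for all $j$. For every sampling rule and every almost surely finite stopping time $\tau$,*
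$$\mathbb E[\tau]\ge V_c(0)-\mathbb E[v_c(X(\tau))].$$
*For FTL and $\tau=\tau_\delta$ with $\delta<1-\pi_0$, both sides are finite and equal.*

*Proof.* Let $\sigma_n$ be the minimum of $\tau$, $n$ and the exit time of $X$ from $[-n,n]^K$. Apply Itô's formula under $\mathbb Q$ to mollifications of $V_c$. Cross-variations vanish, so only first derivatives and pure second derivatives appear. These converge locally uniformly by Lemma 7. In the limit,
$$\mathbb E_{\mathbb Q}[V_c(X(\sigma_n))]=V_c(0)-\mathbb E_{\mathbb Q}\int_0^{\sigma_n}Z(X)\,dt+\sum_j\mathbb E_{\mathbb Q}\int_0^{\sigma_n}D_j(X)\,dT_j .$$
The last sum is nonnegative, and it is zero for FTL by (F1). Changing measure gives $\mathbb E[\sigma_n]\ge V_c(0)-\mathbb E[v_c(X(\sigma_n))]$, with equality for FTL. As $v_c\le h(\rho)+\sup c$, the reverse Fatou lemma proves the inequality.

Under FTL and up to time $\tau_\delta$, property (F2) and Lemma 6 give $\pi(X\wedge s)\in[\rho,1-\delta]$ for all $s$. Thus $v_c(X)$ is bounded, and so is $\mathbb E[\sigma_n]$. It follows that $\mathbb E[\tau_\delta]<\infty$, and equality passes to the limit. ∎

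## Appendix C. Analysis of FTL: Proof of Theorems 1 and 2

For $0<a<u$, we have
$$\frac{d}{du}\big[-u\,\varphi(1-a/u)\big]=h(1-a/u). \tag{3}$$
For $0<r\le p<1$, splitting the following integral at $u=(1-p)/(1-r)$ and using (3) yields
$$\int_0^1h\Big(\max\Big\{r,\,1-\frac{1-p}u\Big\}\Big)du=-\Psi_r(p). \tag{4}$$

**Lemma 9.** *For all $x$, $V(x)\le-Z(x)\Psi_\rho(\pi(x))$. If $\ell(x)=s_0\mathbf 1$ with $s_0\le0$ and $\pi(x)\ge\pi_0$, then $V(x)\ge-Z(x)\Psi_{\pi_0}(\pi(x))$.*

*Proof.* Let $p:=\pi(x)$ and parametrize the path by $u:=Z(x\wedge s)/Z(x)$, so that
$$V(x)/Z(x)=\int_0^1h(\pi(x\wedge s))\,du .$$
By Lemma 6, $\pi(x\wedge s)\ge\rho$ and
$$1-\pi(x\wedge s)=\frac{B(x\wedge s)}{Z(x\wedge s)}\le\frac{1-p}u .$$
As $h$ is decreasing, (4) with $r=\rho$ gives the first claim.

For the second claim, the last display is an equality when $s\ge s_0$. When $s\le s_0$, Lemma 6(3) gives $\pi(x\wedge s)\le\pi_0$. Thus $\pi(x\wedge s)\le\max\{\pi_0,1-(1-p)/u\}$, and (4) applies with $r=\pi_0$. ∎

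*Proof of Theorem 1.* Take $c=0$, so that $d_j\ge0$. A $\delta$-correct algorithm satisfies $\mathbb E[\pi(X(\tau))]\ge\mathbb P(\hat a\in S)\ge1-\delta$. Lemmas 8 and 9, Jensen's inequality and the monotonicity of $\Psi_\rho$ give
$$\mathbb E[\tau]\ge H(w)+\mathbb E[\Psi_\rho(\pi(X(\tau)))]\ge H(w)+\Psi_\rho(1-\delta).$$
For FTL, continuity gives $\pi(X(\tau_\delta))=1-\delta$. The equality in Lemma 8, property (F2) and Lemma 9 give $\mathbb E[\tau_\delta]\le H(w)+\Psi_{\pi_0}(1-\delta)$. ∎

*Proof of Theorem 2.* (a) Here $\pi_0=\rho$ and $H(w)=h(\rho)$. Both bounds of Theorem 1 equal $\Psi_\rho(1-\delta)-\Psi_\rho(\rho)$, which expands to $T^\star(\rho,\delta)$.

(b) The lower bound follows from (a) by averaging over the sets of size $m$. For the upper bound, let $\beta:=\operatorname{logit}(1-\delta)-\operatorname{logit}\rho$. Substitution shows that
$$T^\star(\rho,\delta)=(1-\delta)(\beta-1+e^{-\beta})+\delta(e^\beta-1-\beta). \tag{5}$$
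Consider the uniform prior on sets of size $k$. If the leader exceeds the common level of the other arms by $a$, then $\operatorname{logit}\pi=a+\operatorname{logit}(k/K)$. The algorithm in (a) therefore stops when $a=\beta$.

For $m\le k<K$, this stopping time is $\tau_{\delta_k}$ under the size-$k$ prior, for some $\delta_k\le\delta$. By (a) and symmetry, on each set of size $k$ the error probability is $\delta_k$, and the expected duration is the right-hand side of (5) with $\delta_k$ in place of $\delta$. This is at most $T^\star(\rho,\delta)$, since $e^\beta-e^{-\beta}\ge2\beta$. ∎

## Appendix D. Correcting the Potential: Proof of Theorem 3

*Proof strategy.* For $x=(x_1,z)$ with $x_1\ge\max z$, let
$$R(z):=-Z(x)\Psi_\rho(\pi(x))-V(x).$$
This does not depend on $x_1$ by (3), and it is nonnegative by Lemma 9. We construct a bounded symmetric $C^2$ function $c$ with three properties.

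- **(i)** $d_j\ge0$ for all $j$.
- **(ii)** $I_c(x)\le R(\ell(x))$ whenever $\pi(x)=1-\delta$.
- **(iii)** Equality holds in (ii) when $\ell(x)=s\mathbf 1$ with $s\le0$.

Lemma 8 then gives $\mathbb E[\tau_\delta]\ge V_c(0)+\Psi_\rho(1-\delta)$ for every sampling rule, with equality for FTL by (F2). All constants below depend only on $K$ and $\pi_0$.

*Regularity near the diagonal.* Let $\Omega:=\{x:\max x\le3,\ \max x-\min x\le3\}$. This set is stable under $x\mapsto x\wedge s$. Each of its points is within sup-distance $3$ of some $s\mathbf 1$ with $s\le0$. By Lemma 6, there is $C_1$ such that
$$Z\le C_1\min(G_i,B_i)\quad\text{on }\Omega,\text{ for all }i. \tag{6}$$
We assume $\delta\le1/(4C_1)$, which implies $\delta<1-\pi_0$.

Call a $C^1$ function on $\Omega$ *tame* if its value, its gradient and the local Lipschitz constant of its gradient are bounded by a constant times $Z$. Every partial derivative of $Z$, $G_i$ or $B_i$, of any order, lies between zero and the function itself. By (6), the functions $G_ih(\pi_i)$ and $Z\Psi_\rho(\pi_i)$ are therefore tame. So is $V$. Indeed, its value is bounded directly from its definition, and the integrals in (2) have length at most $3$ and involve only points of $\Omega$ below $x$.

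*Correction on the diagonal.* For $s\le3$, write $Z_s$, $b_s$ and $R_s$ for the values of $Z$, $b$ and $R$ at $s\mathbf 1$. They are smooth in $s$. Together with their first two derivatives, they are bounded by a constant times $b_s$. Let $\kappa$ solve
$$\kappa(s)(b_s-\delta Z_s)+\delta\int_{-\infty}^s\kappa(t)\,dZ_t=R_s,\qquad s\le3. \tag{7}$$
Since $\delta Z_s/(b_s-\delta Z_s)\le1/3$, the contraction principle gives a continuous solution, bounded uniformly in $\delta$. Equation (7) shows that $\kappa$ is smooth, and differentiating it twice bounds $\kappa'$ and $\kappa''$ uniformly in $\delta$.

For $z\in\mathbb R^{K-1}$, let $\bar z$ be its mean, $\nu(z):=\|z-\bar z\mathbf 1\|_2^2$ and $\bar\kappa(z):=\kappa(\bar z)$. The argument used for $V$ shows that $I_{\bar\kappa}$ is tame.

On the convex set $N:=\{z:\nu(z)\le1,\ \bar z\le1\}$, let $\hat z:=(\bar z+1,z)$. This point lies in $\Omega$ and has arm $1$ as a leader. Define
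$$\Theta(z):=\bar\kappa(z)+\frac{\delta\big(I_{\bar\kappa}(\hat z)-\bar\kappa(z)Z(\hat z)\big)-R(z)}{b(z)} .$$
The quantity $I_{\bar\kappa}(x)-\bar\kappa(z)Z(x)$ is the same for all $x$ with $\ell(x)=z$. If also $\pi(x)=1-\delta$, then $Z(x)=b(z)/\delta$, hence
$$\delta I_{\bar\kappa}(x)-R(z)=b(z)\Theta(z). \tag{8}$$

By tameness and (6), $\nabla\Theta$ is Lipschitz on $N$, with a constant $2C_2$ independent of $\delta$. By (7), $\Theta(s\mathbf 1)=0$. By symmetry, $\nabla\Theta(s\mathbf 1)$ is parallel to $\mathbf 1$. Taylor's formula at $\bar z\mathbf 1$ gives
$$\Theta(z)\le C_2\,\nu(z)\quad\text{on }N. \tag{9}$$

*Definition of $c$ and proof of (i).* At $z=s\mathbf 1$, take expectations under the exchangeable posterior at $s\mathbf 1\in\mathbb R^K$. Then
$$(K-1)\varepsilon_j=1+\mathbb E\big[|S|\,\big|\,1\notin S\big]-\mathbb E\big[|S|\,\big|\,1\in S\big]\in[2-K,\,1].$$
The lower bound uses $1\le|S|\le K$. The upper bound uses $\operatorname{Cov}(|S|,\mathbb 1(1\in S))=\operatorname{Var}(|S|)/K\ge0$. As $K\ge3$, we get $|\varepsilon_j|\le1-1/(K-1)$ on the diagonal.

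The partial derivatives of $\varepsilon_j$ are differences of covariances of indicators, hence bounded by $1/2$ in absolute value. So there is $\eta\in(0,1)$, depending only on $K$, such that $1-\varepsilon_j^2\ge1/(2K)$ whenever $\nu(z)\le\eta$.

Choose a constant $M\ge\sup|\kappa|+2C_2$, and set
$$q(z):=\nu(z)+(\bar z)_+^3,\qquad\chi:=(1-q/\eta)_+^3,\qquad c:=\delta\big(\chi\cdot(\bar\kappa+M)-M\big).$$
The function $c$ is bounded, symmetric and $C^2$. Outside $\{q\le\eta\}\subseteq N$, it equals the constant $-\delta M$, so $d_j=g(1-\varepsilon_j^2)\ge0$. On $\{q\le\eta\}$,
$$|\mathcal L_j(gc)|=|g\,\mathcal L_jc+2\,\partial_jg\,\partial_jc|\le C_3\,\delta g$$
for a constant $C_3$. Thus (i) holds for $\delta\le\delta_0:=\min\{1/(4C_1),\,1/(2KC_3)\}$.

*Proof of (iii).* If $\ell(x)=s\mathbf 1$ with $s\le0$, then $c=\delta\bar\kappa$ along the whole path. The claim follows from (8) and $\Theta(s\mathbf 1)=0$.

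*Proof of (ii).* Let $\pi(x)=1-\delta$ and $z=\ell(x)$.

**Case 1: $q(z)\le\eta$.** We have $c\le\delta\bar\kappa$ along the whole path. For $s\ge\max z$, the difference is
$$\delta(1-\chi(z))(\bar\kappa(z)+M)\ge2C_2\delta\,\nu(z),$$
because $1-\chi(z)\ge q(z)/\eta\ge\nu(z)$. By (6), this part of the path has mass
$$Z(x)-Z(x\wedge\max z)\ge b(z)(1/\delta-C_1)\ge b(z)/(2\delta).$$
Using (8) and (9), we obtain $I_c(x)\le\delta I_{\bar\kappa}(x)-C_2\nu(z)b(z)\le R(z)$.

**Case 2: $q(z)>\eta$.** Let $s^\star$ be the largest $s$ with $q(z\wedge s)\le\eta$. It exists and satisfies $s^\star<\max z$. The leader of $x\wedge s^\star$ is thus tied with another arm, so $x\wedge s^\star\in\Omega$. By (6) and Lemma 6(2), $Z(x\wedge s^\star)\le C_1b(z)$.

Along the path, $c+\delta M$ is at most $2\delta M$ and vanishes above $s^\star$. Therefore
$$I_c(x)\le-\delta MZ(x)+2\delta MC_1b(z)=-Mb(z)(1-2\delta C_1)\le0\le R(z).\qquad∎$$

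## Appendix E. Analysis for Coins: Proof of Theorems 4 and 5

On the lattice $\lambda\mathbb Z^K$, with unit vectors $e_j$, flipping coin $j$ under $\mathbb Q$ has transition operator
$$P_jF(x):=\tfrac{1-\gamma}2F(x+\lambda e_j)+\tfrac{1+\gamma}2F(x-\lambda e_j).$$
These operators commute and leave $Z$, $G_i$ and $B_i$ invariant. If $i$ is a leader of $x$ and $x_j<x_i$, then $i$ is still a leader of $x\pm\lambda e_j$.

### E.1 Fixed Confidence

The *staircase* from $x$ repeatedly picks a leader $i$ and lowers its coordinate continuously by $\lambda$. Let $\tilde V(x)$ be the integral of $h(\pi_i)\,dZ$ along the staircase, where $i$ is the moving coordinate. By symmetry, it does not depend on how ties are broken.

By Lemma 6(1) and (4), the moving coordinate satisfies $\pi_i\ge\rho^-$. Eventually, all coordinates are nonpositive and within $\lambda$ of each other. At such a point some $\pi_j$ is at most $\pi_0$, by Lemma 6(3). Swapping coordinates $i$ and $j$ and using Lemma 6(4) then gives $\pi_i\le\pi^+$. In particular, the integral converges.

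**Lemma 10.** *Let $\tilde D_j:=P_j\tilde V-\tilde V+\gamma\lambda Z$. Then $\tilde D_j(x)\ge0$, with equality when $j$ is a leader of $x$.*

*Proof.* Let $u_i:=-Z\varphi(\pi_i)=-(G_i-B_i)\log(G_i/B_i)$. If $i$ is a leader, (3) gives
$$\tilde V(x\pm\lambda e_i)-\tilde V(x)=u_i(x\pm\lambda e_i)-u_i(x).$$
A direct computation gives $P_iu_i-u_i=-\gamma\lambda Z$, so $\tilde D_i(x)=0$.

Now let $1$ be a leader and $x_j<x_1$. At each point $x+n\lambda e_1$ with $n\ge0$, commutation gives
$$(P_1-\mathrm{Id})\tilde D_j=(P_j-\mathrm{Id})\tilde D_1=0 .$$
Solving this recurrence, $\tilde D_j(x+n\lambda e_1)=a+a'e^{x_1+n\lambda}$ for all $n\ge-1$.

While $1$ is a leader, $\tilde V-u_1$ does not depend on the first coordinate. Also $u_1=-(e^{x_1}g-b)(x_1+\log(g/b))$. Identifying the coefficient of $e^{x_1}$ gives
$$a'=\gamma\lambda g+(P_j-\mathrm{Id})\big(g\log(b/g)\big)=g\big(\gamma\lambda-\mathrm{KL}(\mu^+,\mu^-)\big).$$
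Here $\mu^+$ and $\mu^-$ are the posterior predictive laws of a flip of coin $j$, given $1\in S$ and $1\notin S$ respectively. Both have heads probability in $[\frac{1-\gamma}2,\frac{1+\gamma}2]$, so their divergence is at most $\gamma\lambda$.

Hence $a'\ge0$ and $\tilde D_j(x)\ge\tilde D_j(x-\lambda e_1)$. Iterating down the staircase until $j$ is a leader proves the claim. ∎

*Proof of Theorem 4.* During each step of the staircase from $x$, $B_i$ is constant and at most $B(x)$. The proof of Lemma 9 therefore gives $\tilde V\le-Z\Psi_{\rho^-}(\pi)$. Summing Lemma 10 up to $\tau\wedge n$, and arguing as in Lemma 8 and Theorem 1, we obtain
$$\gamma\lambda\,\mathrm{OPT}\ge\tilde V(0)+\Psi_{\rho^-}(1-\delta)\ge\tilde V(0)+\operatorname{logit}(1-\delta)-2\delta\log\tfrac1\delta+\delta\varphi'(\rho^-).$$

Under FTL, induction shows that the coordinates of $\ell(X)$ are nonpositive and within $\lambda$ of each other. Along the staircase from $X$, only the leader moves until it meets another arm, and $\pi_i\le\pi^+$ afterwards. By Lemma 6(4),
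$$1-\delta\le\pi(X(\tau_\delta)),\qquad\operatorname{logit}\pi(X(\tau_\delta))\le\operatorname{logit}(1-\delta)+\lambda .$$
Thus $\tilde V/Z$ is bounded up to time $\tau_\delta$, and (4) gives $\tilde V\ge-Z\Psi_{\pi^+}(\pi)$ at that time. We use the equality in Lemma 10 and the bound $\varphi(p)\le\operatorname{logit}p$ for $p\ge1/2$ to get
$$\gamma\lambda\,\mathbb E[\tau_\delta]\le\tilde V(0)+\operatorname{logit}(1-\delta)+\lambda+\delta\varphi'(\pi^+)_+ .$$
Subtracting the two bounds concludes the proof. ∎

### E.2 Fixed Budget

*Proof of Theorem 5.* Let $U_0:=\max_iG_i$ and $U_{n+1}:=\max_jP_jU_n$. These functions are symmetric, and the optimal success probability with $n$ flips is $U_n(0)$. It suffices to show, by induction on $n$, that $P_iU_n(x)\ge P_jU_n(x)$ whenever $i$ is a leader of $x$.

If $x_j=x_i$, this follows from symmetry. Otherwise, $i$ is a leader of $x\pm\lambda e_j$. At the point $x$, we have
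$$P_jU_0=P_jG_i=P_iG_i\le P_iU_0 .$$
For $n\ge1$, the induction hypothesis and commutation give
$$P_jU_n=P_jP_iU_{n-1}=P_iP_jU_{n-1}\le P_iU_n .\qquad∎$$
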